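# THE LIMITS OF MINIMUM-TIME CUBIC SPLINE TRAJECTORY PLANNING: A SHARP TIME LOSS AND AN INAPPROXIMABILITY BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract** Guarino Lo Bianco and Piazzi move a manipulator through via points by optimizing the $n$ interval times of a cubic spline under torque and tool velocity limits. They show that a rest-to-rest solution exists when the ratio $\rho$ of peak gravity torque to torque limit is below one, and they compute an estimate of the optimum. We prove two limits of this approach. First, for every manipulator with at least two joints, the globally optimal spline can be slower than an admissible motion through the same via points by a factor arbitrarily close to $\sqrt{(3-\rho)/(1-\rho)}$. This is the exact worst case when the via points are sampled densely from a motion of bounded joint speed and the interval times may be arbitrarily short. The factor is $\sqrt3$ without gravity and exceeds 7.3 for the arm in their example. Second, it is NP-hard to approximate the optimal spline time within $n^{1/2-\varepsilon}$ for a fixed planar three-link arm, or for a fixed three-axis Cartesian robot with no horizontal axis. Here the torque limits are part of the input, and the hard instances have $\rho<1$ exponentially close to 1. For Cartesian robots a closed-form rule has ratio $O(\sqrt n)$, so for them the exponent is optimal.

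## 1. INTRODUCTION.

Minimum-time planning for manipulators has two classical formulations. In the first, studied by Bobrow et al. [1] and by Shin and McKay [17], the path is given and only the time law is sought. Global optimality is well understood in this setting. Chen and Ding [5] have recently given optimality certificates even for a discretized version with jerk limits.

In the second formulation only via points are given. Lin et al. [12] interpolated them by a cubic spline and optimized its interval times by local search. Piazzi and Visioli [16] solved the kinematic version globally by interval analysis. Guarino Lo Bianco and Piazzi [7] imposed torque and tool velocity limits. They proved that the rest-to-rest problem is feasible whenever the torque limits exceed the gravity torques. Their genetic/interval algorithm returns a point that is certainly feasible, but is only an estimate of the minimizer. Recent planners that optimize shape and timing together, such as that of Marcucci et al. [13], also give no bound on the distance from the optimum.

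Two questions about [7] therefore remain. How much time is lost by the restriction to splines, even if the optimization is exact? How good a guarantee can replace the estimate?

The closest results on the first question concern fixed knots. The second derivative of a complete cubic spline interpolant is the orthogonal projection of the second derivative of the interpolated function onto linear splines; see de Boor [2]. Ciesielski [6] bounded the maximum norm of this projection by 3. Oswald [15] and Oskolkov [14] showed that 3 is sharp. This gives no lower bound for a planner, which chooses its knots and might avoid every bad mesh. We show that it cannot avoid them, because one joint can act as a clock for another. With the dynamic scaling law of Hollerbach [8], this gives the exact loss for densely sampled via points (Proposition 1).

Hardness results related to the second question include those of Canny and Reif [4] and of Kirkpatrick et al. [10]. They force binary choices by means of obstacles. We borrow the general idea of a chain of binary choices, but have no obstacles and a prescribed order of via points. The choices come from the spline equations themselves. When the torque limits barely exceed gravity, three joints suffice to exclude the ratio $n^{1/2-\varepsilon}$ (Proposition 2). For Cartesian robots a variant of Lee's centripetal rule [11] matches the exponent (Proposition 3). We are not aware of earlier published lower bounds of either kind for this problem.

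In §2 the problem is stated and reduced locally to constant dynamics. §3 determines the time loss. In §4, Subset Sum is encoded in the convexity of a natural spline. §5 derives the complexity bounds, and §6 applies the results to specific arms.

**Notation.**

Superscripts index knots and subscripts index joints, except for scalar sequences. The Euclidean norm is $\|\cdot\|$. An order symbol applied to a vector bounds each component.

## 2. THE PLANNING PROBLEM AND ITS LOCAL MODEL.

A manipulator with $m$ joints obeys
$$\tau=M(p)\ddot p+c(p,\dot p)+g(p),\tag{1}$$
where $M$ is positive definite and $c$ is a quadratic form in $\dot p$. The coefficients, and the Jacobian that gives the tool velocities $v$ and $\omega$, are continuously differentiable on $\mathbb R^m$. The limits are
$$|\tau_k|\le\hat\tau_k\quad(k=1,\dots,m),\qquad \|v\|\le\hat v,\qquad\|\omega\|\le\hat\omega,\tag{2}$$
with positive right-hand sides. The work envelope $\mathcal P$ is compact and is the closure of its interior. We always assume the feasibility condition of [7], namely
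$$\rho:=\max_k\max_{p\in\mathcal P}\frac{|g_k(p)|}{\hat\tau_k}<1 .$$

A *motion* is a function on $[0,T]$ whose derivative is Lipschitz and vanishes at both ends. It is *admissible* if (2) holds almost everywhere.

At least three via points $q^0,q^2,q^3,\dots,q^{n-2},q^n$ are given in $\mathcal P$. The planner chooses interval times $h_i=t_i-t_{i-1}>0$, $i=1,\dots,n$. They determine a $C^2$ cubic spline with $p(t_i)=q^i$ and with zero velocity and acceleration at both ends; the displacements $q^1$ and $q^{n-1}$ are free [12]. As in [7], no position constraint is put on the spline. Let $T^*$ be the infimum of $\sum h_i$ over admissible splines. In [7] there is also a small floor $h_i\ge\nu$. We drop it, which can only decrease $T^*$, and return to it in §5.

Put $a^i=\ddot p(t_i)$, $\delta^i=(q^i-q^{i-1})/h_i$ and $\mu_i=h_i/(h_i+h_{i+1})$. At an interior knot every $C^2$ cubic spline satisfies [3]
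$$\mu_ia^{i-1}+2a^i+(1-\mu_i)a^{i+1}=\frac{6(\delta^{i+1}-\delta^i)}{h_i+h_{i+1}}.\tag{3}$$
We use two standard complements to (3).

- If the $q^i$ are values of a function $f$ with Lipschitz derivative, the right-hand side is three times the mean of $\ddot f$, weighted by the hat function at $t_i$.
- If a piecewise cubic has continuous position and acceleration but a velocity jump $j$ at $t_i$, then (3) holds with residual $6j/(h_i+h_{i+1})$.

A spline is *natural* if all its knot values are prescribed and its two end accelerations are zero.

**Property 1** *Suppose every row of a linear system has diagonal entry at least 2 and off-diagonal entries of total modulus at most 1. Then the solution is no larger than the right-hand side in the maximum norm.*

This follows by inspecting the row of a largest unknown.

**Property 2** *If $h_1\le h_2$ and $h_n\le h_{n-1}$, the accelerations $a^1,\dots,a^{n-1}$ of the planner's spline solve a system to which Property 1 applies. Its right-hand side is that of (3), computed with $q^1$ replaced by $q^0$ and $q^{n-1}$ by $q^n$.*

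Indeed $q^1=q^0+h_1^2a^1/6$. Substituting this in (3) adds $h_1/h_2$ to the first diagonal entry and multiplies the coefficient of $a^1$ in the second row by $1-h_1^2/h_2^2$. The other end is symmetric. We call the result the *reduced system*.

Given $p^\circ$, define the *frozen torque* $\tau^\circ:=M(p^\circ)\ddot p+g(p^\circ)$.

**Lemma 1** *Fix the manipulator, $p^\circ$, the velocity limits and an upper bound on the torque limits. There are $t^\circ,C>0$ with the following property. Suppose a motion starts at $p^\circ$, lasts $T\le t^\circ$, and has either $\tau$ or $\tau^\circ$ within the torque limits. Then it satisfies the velocity limits, and*
$$\|\dot p\|\le CT,\qquad\|p-p^\circ\|\le CT^2,\qquad\|\tau-\tau^\circ\|\le CT^2 .$$

*Proof:* While $\|p-p^\circ\|\le1$ and $\|\dot p\|\le1$, either hypothesis bounds $\ddot p$ by a constant. For small $t^\circ$ these two inequalities therefore persist, and $\dot p=O(T)$, $p-p^\circ=O(T^2)$. Hence $M(p)-M(p^\circ)$, $c(p,\dot p)$ and $g(p)-g(p^\circ)$ are $O(T^2)$, while the tool velocities are $O(T)$. □

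To *shrink* a motion by $\zeta$ is to replace $p(t)-p^\circ$ by $\zeta^2(p(t/\zeta)-p^\circ)$. This multiplies the duration by $\zeta$ and preserves the frozen torques. It maps the splines through given via points bijectively onto the splines through the shrunken via points.

## 3. THE TIME LOST BY THE SPLINE PARAMETRIZATION.

Call a list of via points a *$(V,\Delta)$-sample of duration $T$* if it arises as follows. An admissible motion of duration $T$ stays in $\mathcal P$ with joint speed at most $V$. The via points are its positions at increasing times that begin at 0, end at $T$, and have gaps at most $\Delta$.

**Proposition 1** *Let $m\ge2$ and*
$$\Lambda:=\sqrt{\frac{3-\rho}{1-\rho}}.$$

*(a) For all $\varepsilon,V>0$ there is $\Delta>0$ such that every $(V,\Delta)$-sample of duration $T$ has $T^*\le(\Lambda+\varepsilon)T$.*

*(b) For all $\varepsilon,V,\Delta>0$ some $(V,\Delta)$-sample of duration $T$ has $T^*\ge(\Lambda-\varepsilon)T$.*

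*Proof:*

**First part: the upper bound.**

Let $f$ be the sampled motion and $0=t_1<\dots<t_{n-1}=T$ the sampling times. Let $s$ be the cubic spline that interpolates $f$ at these times with zero end velocities. It satisfies (3) for $i=1,\dots,n-1$, with $h_1=h_n=0$ and $\delta^1=\delta^n=0$. Below, $o(1)$ tends to zero with $\Delta$, uniformly in $f$.

By (1), $\ddot f$ is bounded in terms of $V$. By Property 1, so is $\ddot s$. Since $s-f$ vanishes at the knots, $s-f$ and $\dot s-\dot f$ are $o(1)$. Thus $M$, $c$ and $g$, evaluated along either curve, vary by $o(1)$ over two adjacent intervals.

Let $\tau^i$ be the torque of $s$ at $t_i$. Multiply (3) by $M$ and add $3(c+g)$, all evaluated at $t_i$. This gives
$$\mu_i\tau^{i-1}+2\tau^i+(1-\mu_i)\tau^{i+1}=3\bar\tau^i+o(1),$$
where $\bar\tau^i$ is a weighted mean of the torque of $f$. By Property 1, $|\tau^i_k|\le3\hat\tau_k+o(1)$. The same bound holds between knots, where the torque is linear in time up to $o(1)$.

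Now slow $s$ down by $\lambda=\Lambda+\varepsilon/2$. The torque $\tau$ becomes $\lambda^{-2}\tau+(1-\lambda^{-2})g$, whose $k$-th component has modulus at most
$$\bigl(3\lambda^{-2}+(1-\lambda^{-2})\rho\bigr)\hat\tau_k+o(1).$$
The coefficient is below 1 because $\lambda>\Lambda$. The tool velocities are divided by $\lambda>1$. For small $\Delta$ the slowed curve therefore satisfies (2) strictly.

Finally give $h_1$ and $h_n$ small positive values. As they tend to zero, the reduced system tends to the system of the slowed curve. On the first interval the velocity tends to zero and the acceleration lies on the segment from 0 to $a^1$. The limiting torque there is a convex combination of $g(q^0)$ and the initial torque of the slowed curve. The last interval is symmetric. So the planner's spline is admissible for small $h_1,h_n$, which proves (a).

**Second part: the lower bound.**

Choose an interior point $p^\circ$ and a joint, say the second, such that $\rho^\circ:=|g_2(p^\circ)|/\hat\tau_2$ is as close to $\rho$ as desired. Put $\Lambda^\circ=\sqrt{(3-\rho^\circ)/(1-\rho^\circ)}$. We move only the first two components $x,y$ of $M(p^\circ)(p-p^\circ)$. After a change of sign and unit in $y$, the frozen limit of the second joint reads $|\ddot y+\rho^\circ|\le1$. Fix a small $\gamma>0$.

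*A pattern.* This step recovers the sharpness of the constant 3 [14, 15] in the form we need. Take an even $r$ and a small $\kappa>0$. Starting from $\varphi=\varphi'=0$, put $\varphi''+\rho^\circ=(-1)^i$ on the $i$-th of $r+1$ intervals of lengths $\kappa,\kappa^2,\dots,\kappa^{r+1}$. On one further interval bring $\varphi$ and $\varphi'$ back to zero with $|\varphi''+\rho^\circ|\le1$. This is possible because both signs of $\varphi''$ are allowed. Rescale, preserving second derivatives, so that the endpoints of the intervals are $0=\theta_0<\dots<\theta_{r+2}=1$.

Let $\sigma$ be any cubic spline with these knots that interpolates $\varphi$ and has $|\sigma''|\le3(\Lambda^\circ)^2$. For $b_i=\sigma''(\theta_i)+\rho^\circ$, equation (3) gives
$$b_{i-1}+2b_i=3(-1)^i+O(\kappa),\qquad i=1,\dots,r,$$
with a constant that depends only on $\Lambda^\circ$. The modulus of $b_i-3(-1)^i$ is thus halved at each step, up to $O(\kappa)$. Fix $r$ and $\kappa$ so that $b_r\ge3-\gamma/2$. The coefficients and right-hand sides of (3) are continuous in the knots. Hence
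$$\max\sigma''\ge3-\rho^\circ-\gamma\tag{4}$$
still holds if $\sigma$ takes the values $\varphi(\theta_i)$ at knots sufficiently close to the $\theta_i$.

*A clock.* Let $x$ accelerate from rest during $[0,\gamma]$, within its frozen limit, to a speed $w>0$. It cruises for unit time and then brakes to rest in time $\gamma$. Divide the cruise into $K$ blocks of duration $1/K$. In each block let $y=K^{-2}\varphi(Kt)$, with $t$ measured from the start of the block. Elsewhere let $y=0$. The via points are the two ends of this motion and its positions at the times $\theta_i/K$ of every block.

Consider any spline through these points with
$$|\ddot x|\le3\hat\tau_1,\qquad-3\le\ddot y\le(1+\gamma)(1-\rho^\circ).\tag{5}$$
Suppose it spends time $\lambda/K$ on a block, with $\lambda\le\Lambda^\circ$. On this block $\dot x$ has mean $w/\lambda\ge w/\Lambda^\circ$ and varies by $O(1/K)$. So the knot times, normalized to $[0,1]$, are $\theta_i+O(1/K)$. In normalized time $K^2y$ is a spline $\sigma$ with $\sigma''=\lambda^2\ddot y$. For large $K$, (4) and (5) give
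$$\lambda\ge\lambda_\gamma:=\sqrt{\frac{3-\rho^\circ-\gamma}{(1+\gamma)(1-\rho^\circ)}} .$$
As $\lambda_\gamma<\Lambda^\circ$, every block takes at least $\lambda_\gamma/K$. The whole spline therefore lasts at least $\lambda_\gamma$.

*Return to the manipulator.* Slowed by $1+\gamma$, the reference motion satisfies the frozen limits strictly. Shrink it by a small $\zeta$. By Lemma 1 it becomes admissible, and its via points form a $(V,\Delta)$-sample of duration $(1+\gamma)(1+2\gamma)\zeta$. Again by Lemma 1, every admissible spline through them of duration at most $\Lambda^\circ\zeta$ satisfies (5). Thus $T^*\ge\lambda_\gamma\zeta$. Taking $\gamma$ small and $\rho^\circ$ close to $\rho$ proves (b). □

## 4. CONVEX NATURAL SPLINES AND SUBSET SUM.

If a torque limit barely exceeds gravity, the corresponding acceleration is almost confined to one sign. We therefore ask whether interval times can be chosen to make a natural spline convex in every coordinate. In this section the constants in $O(\cdot)$ are absolute.

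### 4.1 A CORNER WITH TWO TIMINGS.

Consider five consecutive intervals of lengths $\ell_0,\dots,\ell_4$. Let $t_0,\dots,t_3$ be the knots between them, and put $\alpha=\ell_2/\ell_1$, $\beta=\ell_3/\ell_2$. For $B>0$, let $U$ be the cubic spline on $[t_0,t_3]$ with $\dot U(t_0)=\ddot U(t_0)=0$ and knot values
$$(U_0,U_1,U_2,U_3)=\frac{(0,\;1,\;6+B,\;12+6B)}{6+6B}.$$
Writing $a_l=\ddot U(t_l)$ and integrating twice,
$$\begin{aligned}6U_1&=a_1\ell_1^2,\\ 6U_2&=a_1(\ell_1+\ell_2)(\ell_1+2\ell_2)+a_2\ell_2^2,\\ 6U_3&=a_1(\ell_1+\ell_2)(\ell_1+2\ell_2+3\ell_3)+a_2(\ell_2+\ell_3)(\ell_2+2\ell_3)+a_3\ell_3^2.\end{aligned}$$
Define
$$\begin{aligned}Z&=6+B-(1+\alpha)(1+2\alpha),\\ E_B(\alpha,\beta)&=3\beta\bigl(\alpha(1+\alpha)+Z\bigr)+2\beta^2Z-6-5B,\\ F_B(\alpha,\beta)&=\alpha(1+\alpha)+(1+\beta)Z .\end{aligned}$$
Solving for the $a_l$ gives
$$(a_1,a_2,a_3)=\frac1{1+B}\Bigl(\frac{\alpha^2}{\ell_2^2},\frac Z{\ell_2^2},-\frac{E_B}{\ell_3^2}\Bigr),\qquad \dot U(t_3)=\frac{F_B}{(2+2B)\ell_2}+\frac{\ell_3a_3}2.\tag{6}$$

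Let $W$ be defined in the same way with time reversed and with a parameter $B'$. Thus $W=\dot W=\ddot W=0$ at $t_3$, and its knot values are $W_0>W_1>W_2>W_3=0$. The four conditions $\ddot U(t_3)=\ddot W(t_0)=0$, $\dot U(t_3)=1/\ell_4$ and $\dot W(t_0)=-1/\ell_0$ read
$$\begin{aligned}E_B(\alpha,\beta)&=0,&\quad \frac{\ell_4}{\ell_2}F_B(\alpha,\beta)&=2+2B,\\ E_{B'}(1/\beta,1/\alpha)&=0,&\quad\frac{\ell_0}{\ell_2}F_{B'}(1/\beta,1/\alpha)&=2+2B'.\end{aligned}\tag{7}$$
Equal lengths solve (7) for all $B,B'$.

**Lemma 2** *There are rational functions $B=14+O(\kappa)$ and $B'=1/14+O(\kappa)$ of a small parameter $\kappa>0$ with the following properties.*

*(a) System (7) has a second solution, with $\ell_l/\ell_0=1+\kappa u_l+O(\kappa^2)$ and $(u_0,\dots,u_4)=(0,1,5,6,6)$.*

*(b) Suppose the ratios $\ell_l/\ell_2$ lie in a fixed small neighbourhood of 1 and satisfy (7) with errors at most $e\le1$. Then they are within $O(\sqrt e)$ of the ratios of one of these two solutions.*

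*Proof:* Put $\alpha=1+X$ and $\beta=1+Y$. Omitting higher-order terms,
$$E_B=(6+7B)Y-26X+2BY^2-40XY-7X^2,\qquad F_B=2+2B-11X+BY.$$
Write $E,\tilde E$ for the two expressions in the left column of (7). They are affine in $B$ and $B'$ respectively. Choose $B,B'$ so that both vanish at $(X,Y)=(4\kappa,\kappa)$. After division by $\kappa$, these two equations tend to $6+7B=104$ and $4(6+7B')=26$. This gives the stated rational functions.

Up to $O(\kappa^2)$, the right column of (7) now gives $\ell_4/\ell_2=1+\kappa$ and $\ell_0/\ell_2=1-5\kappa$. Also $\ell_1/\ell_2=1-4\kappa$ and $\ell_3/\ell_2=1+\kappa$. This proves (a).

At $\kappa=0$ we have, to second order,
$$\begin{aligned}E&=104Y-26X+28Y^2-40XY-7X^2,\\ \tilde E&=26Y-\tfrac{13}2X-33Y^2-40XY+\tfrac{93}{14}X^2 .\end{aligned}$$
By the implicit function theorem, $E=0$ is locally a graph $X=X(Y,\kappa)$, with $X(Y,0)=4Y+O(Y^2)$. Let $\psi(Y,\kappa)$ be the restriction of $\tilde E$ to this graph. At $\kappa=0$ the linear terms of $E-4\tilde E$ cancel, and its quadratic terms equal $\frac{720}7Y^2$ on the line $X=4Y$. Hence $\psi(Y,0)=-\frac{180}7Y^2+O(Y^3)$.

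So $|\psi_{YY}|\ge50$ in a fixed neighbourhood of the origin. Since $\psi$ vanishes at $Y=0$ and at $Y=\kappa$, it follows that $|\psi|\ge25|Y|\,|Y-\kappa|$ there.

If $|E|,|\tilde E|\le e$, then $X=X(Y,\kappa)+O(e)$ and $\psi=O(e)$. Thus $Y$ is within $O(\sqrt e)$ of 0 or of $\kappa$. The remaining ratios follow from the graph and the right column of (7). □

### 4.2 THE ENCODING.

Subset Sum asks, for positive integers $s_1,\dots,s_N,S$, whether $\sum\xi_js_j=S$ for some $\xi\in\{0,1\}^N$. It is NP-complete [9]. Put $d=(1,-1,0)$.

**Lemma 3** *There is an absolute constant $\theta_0>0$ with the following property. From an instance of Subset Sum and a rational $\theta\in(0,\theta_0]$, one can compute in polynomial time points $q^0,\dots,q^r\in\mathbb Q^3$, where $r=5N+2$, and a rational $\gamma\in(0,\theta/r]$. They satisfy $q^i-q^{i-1}=d+O(\theta)$ and the following.*

*(a) If the instance is solvable, there are times $h_i=1+O(\theta)$ for which the natural spline has velocity $d+O(\theta)$ and all acceleration components in $[0,O(\theta)]$.*

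*(b) If it is not solvable, then for all times with $\sum h_i=r$ the natural spline has an acceleration component below $-\gamma$ at some knot.*

*Proof:* Call the coordinates $x,y,z$. The first two will restrict the times to $2^N$ possibilities, and the third will test the sum.

Let $G_0=G_r=0$, and let $G_{i-1}+4G_i+G_{i+1}$ equal 1 for $i=1$ and 0 for $2\le i\le r-1$. Backward induction gives $|G_{i-1}|\ge3|G_i|>0$ for $2\le i\le r-1$. For these $i$,
$$H_i:=G_{i-1}+2G_i=-(2G_i+G_{i+1})\ne0.$$
Set
$$L=1+\max_j\frac{s_j}{|H_{5j-2}|},\qquad\Omega=16Lr+S,\qquad\kappa=\frac{\theta^2}{\Omega N^3},\qquad\gamma=\kappa^4 .$$
These numbers, and the points defined below, have polynomial bit length.

**First part: the planar points.**

Put $d^j=(1+j\theta/N,\,-1+j\theta/N)$ for $j=0,\dots,N$. The knots $5j,5j+1,5j+2$ form *stretch* $j$, whose two edges both equal $d^j$. For $j\ge1$ the knots $5j-3,\dots,5j$ form *corner* $j$. Its points are
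$$o^j-W_l\,d^{j-1}+U_l\,d^j,\qquad l=0,\dots,3,$$
where $B,B'$ come from Lemma 2 and $o^j$ is chosen to continue the preceding stretch.

At $\kappa=0$ the increments of $U_l$ are $(1,19,76)/90$ and those of $-W_l$ are $(89,71,14)/90$. Corresponding increments sum to 1. Hence all edges are $(1,-1)+O(\theta)$.

For $\xi\in\{0,1\}^N$ define times $h(\xi)$ as follows. Start with $h_1=1$ and use equal times within each stretch. Around corner $j$ use equal lengths if $\xi_j=0$, and the second solution of (7) if $\xi_j=1$. Then
$$h_i(\xi)=1+\kappa u_i+O(N^2\kappa^2),\tag{8}$$
where $u_1=0$, the differences $u_{i+1}-u_i$ equal $\xi_j,4\xi_j,\xi_j$ for $i=5j-3,5j-2,5j-1$, and all other differences vanish.

By (7), the curves $o^j-W(t)d^{j-1}+U(t)d^j$ join uniform motions along the stretches in a $C^2$ manner. Together they form the planar natural spline for $h(\xi)$. By (6), $\ddot U$ and $\ddot W$ are both $(1/15+O(\kappa))/\ell_2^2$ at the first inner knot of a corner, and both $(14/15+O(\kappa))/\ell_2^2$ at the second. Since $d^j-d^{j-1}=(\theta/N)(1,1)$ and $\kappa\le\theta^2/N$, the components $\ddot x,\ddot y$ are nonnegative and $O(\theta)$.

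**Second part: no other times keep $x$ and $y$ almost convex.**

Suppose $\sum h_i=r$ and the spline has $\ddot x,\ddot y\ge-\gamma$. In each of the two coordinates, the mean slope on an interval exceeds that on a later interval by at most $\gamma r\le\theta$. The increments of $x$ are $1+O(\theta)$ and those of $y$ are $-1+O(\theta)$. Using $x$ for $i<l$ and $y$ for $i>l$, we get
$$\frac{1-O(\theta)}{h_i}\le\frac{1+O(\theta)}{h_l}+\theta\qquad\text{for all }i,l.$$
The times have mean 1, so all of them are $1+O(\theta)$.

The function $(1-j\theta/N)x+(1+j\theta/N)y$ takes the same value at the three knots of stretch $j$. Apply (3) to it at the middle knot. A combination of the six values of $\ddot x,\ddot y$ at these knots vanishes, and its coefficients lie between two positive absolute constants. Each value is at least $-\gamma$, so all six are $O(\gamma)$. On stretch $j$ the two times therefore agree up to $O(\gamma)$, and the velocity is $d^j/h_i+O(\gamma)$ for either of them.

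On corner $j$ write the spline as $o^j-W(t)d^{j-1}+U(t)d^j$. The basis $d^{j-1},d^j$ has determinant $2\theta/N$. Hence the first and second derivatives of $U$ and $W$ at both ends of the corner have the values required in §4.1, up to $O(N\gamma/\theta)$. Nonzero initial derivatives change (6) by linear terms with bounded coefficients. So (7) holds with errors $O(N\gamma/\theta)$.

Apply Lemma 2(b) at every corner and multiply the ratios. For some $\xi$,
$$h/h_1=h(\xi)+O\bigl(N\sqrt{N\gamma/\theta}\bigr)=h(\xi)+O(\theta\kappa/\Omega).\tag{9}$$

**Third part: the third coordinate.**

Define $b_0=b_r=0$, $b_1=\kappa(\tfrac12-S)$ and $b_2=4\kappa-4b_1$. For $3\le i\le r-1$ put $b_i=L$, except that
$$b_{5j-1}=14L-b_{5j-3}-s_j/H_{5j-2}.$$
Then $|b_1|,|b_2|\le1$, and $1\le b_i\le16L$ for $3\le i\le r-1$. Take the spline with knots $0,1,\dots,r$, zero initial value and velocity, and knot accelerations $b_i$. Let $z_i$ and $v_i$ be its knot values and velocities. The increments of $z_i$ have modulus at most $\Omega$.

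Let $a_i(h)$ be the knot accelerations of the natural spline through the $z_i$ with times $h\in[\frac12,2]^r$. Each row of (3) involves only two of the times. Applying Property 1 to (3) and to its differentiated forms shows that $a(h)$ and its first two derivatives are $O(\Omega)$ in the maximum norms.

Let $a'$ be the derivative at $h=(1,\dots,1)$ in the direction $u$ of (8). Multiply (3) by $h_i+h_{i+1}$, differentiate, and use
$$6(z_i-z_{i-1})=6v_i-b_{i-1}-2b_i,\qquad6(z_{i+1}-z_i)=6v_i+2b_i+b_{i+1}.$$
The result is
$$a'_{i-1}+4a'_i+a'_{i+1}=-6v_i(u_{i+1}-u_i)-2u_i(b_{i-1}+2b_i)-2u_{i+1}(2b_i+b_{i+1}).$$
Multiply by $G_i$, sum over $i$, and recall that $u_1=u_2=0$:
$$a_1'=\sum_{i=2}^{r-1}(u_{i+1}-u_i)\,(2H_ib_i-6G_iv_i).$$

Consider the terms $i-1,i,i+1$ with $i=5j-2$. They have weights $\xi_j(1,4,1)$. Substitute $v_{i\pm1}=v_i\pm(b_i+b_{i\pm1})/2$. The coefficient of $v_i$ vanishes by the recurrence for $G$. Apart from the factor $\xi_j$, the coefficients of $b_{i-1},b_i,b_{i+1}$ are
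$$3G_{i-1}+2H_{i-1}=-H_i,\qquad3(G_{i-1}-G_{i+1})+8H_i=14H_i,\qquad-3G_{i+1}+2H_{i+1}=-H_i.$$
The three terms thus contribute $\xi_jH_i(14b_i-b_{i-1}-b_{i+1})=\xi_js_j$.

Taylor's formula and (8) now give, at $h=h(\xi)$,
$$a_1=\kappa\Bigl(\tfrac12-S+\sum_j\xi_js_j+O(\theta)\Bigr),\qquad a_i=b_i+O(\theta)\quad(3\le i\le r-1).\tag{10}$$
Since $h_1=h_2=1$, the first row of (3) gives exactly $a_2=4\kappa-4a_1$.

Take $(\theta/\Omega)z_i$ as the third coordinate of $q^i$. If $\sum\xi_js_j=S$, then (10) shows that all $a_i$ are nonnegative. Together with the first part, this proves (a).

Suppose instead that the instance is not solvable. For every $\xi$, (10) gives $\min(a_1,a_2)\le-\kappa/3$. Take any times with sum $r$. If $\ddot x$ or $\ddot y$ falls below $-\gamma$, it does so at a knot and we are done. Otherwise (9) holds, and the bound on the first derivative gives $\min(a_1,a_2)\le-\kappa/4$ at $h/h_1$. The third acceleration component at one of these two knots is then at most $-\theta\kappa/(4\Omega h_1^2)<-\gamma$. This proves (b). □

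## 5. COMPLEXITY OF THE MINIMUM-TIME PROBLEM.

### 5.1 THE LOWER BOUND.

**Proposition 2** *Fix a manipulator, its velocity limits and $\varepsilon\in(0,1/2)$. Suppose that three of the functions $|g_k|$ attain nonzero maxima over $\mathcal P$ at a common interior point $p^\circ$, and that $p^\circ$, $M(p^\circ)$ and $g(p^\circ)$ are rational. Given rational via points and rational torque limits with $\rho<1$, it is NP-hard to approximate $T^*$ within the factor $n^{1/2-\varepsilon}$.*

*Proof:* We place many tiny copies of the points of Lemma 3 along a line. If the instance is solvable, the manipulator can cruise through them. Otherwise it must almost stop at each copy.

**First part: the instance.**

Put $K=(300N)^{\lceil1/\varepsilon\rceil}$. Apply Lemma 3 with $\theta=\theta_1/K$, where $\theta_1$ is a sufficiently small absolute rational constant. Put $\sigma=\gamma/(80K^4)$.

Number the three joints 1, 2, 3, write $g_k=g_k(p^\circ)$, and set $\hat\tau_k=(1+\sigma)|g_k|$ for them. Any further joints receive fixed limits above their peak gravity torques. Thus $\rho<1$. Introduce $u\in\mathbb R^3$ by
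$$M(p^\circ)(p-p^\circ)=-\sigma\,(g_1u_1,\,g_2u_2,\,g_3u_3,\,0,\dots,0)^T.$$
The frozen torques of the three joints are $g_k(1-\sigma\ddot u_k)$. Their limits read
$$-1\le\ddot u_k\le1+2/\sigma.$$

In the coordinates $u$, the via points are the origin, then $K$ *blocks*, then a final point. Each block is a translate of $\sigma q^0,\dots,\sigma q^r$. The first block starts at $4d$. Each later block starts $d/K$ beyond the end of the preceding one; call the interval between them a *gap*. The final point lies $4d$ beyond the end of the last block. Hence $n=K(r+1)+3\le9KN$.

**Second part: a solvable instance.**

Give time 4 to each of the first two and last two intervals, and time $1/K$ to each gap. On the blocks use $\sigma$ times the interval times of Lemma 3(a). The total is at most 18.

Form a trial curve from the following pieces:

- a run-up from rest to velocity $d$, with acceleration $d/4$ at the free knot and zero at its two neighbours;
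- the natural spline on each block;
- uniform motion with velocity $d$ on each gap;
- a braking phase symmetric to the run-up.

This curve interpolates the via points and has continuous acceleration. Its velocity jumps by $O(\theta)$ at the ends of the blocks. Each such knot is adjacent to an interval of length at least $1/K$. Its knot accelerations therefore satisfy the reduced system with residuals $O(\theta K)$, which are at most $1/4$ for small $\theta_1$. By Property 2, the planner's spline has
$$-\tfrac12\le\ddot u_k\le1/\sigma.\tag{11}$$

**Third part: an unsolvable instance.**

Consider any spline through the via points with all $\ddot u_k\ge-2$ and with duration $T\le K$. We claim that $T\ge\sqrt K/4$.

The spline is at rest at both ends, so $|\dot u_k|\le2T\le2K$. A gap therefore lasts at least $1/(2K^2)$, and the mean of $\ddot u_k$ over it is at most $8K^3$. As $\ddot u_k$ is linear on the gap and at least $-2$, its two end values have modulus at most $18K^3$.

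Take a block other than the first and last, and let $D$ be its duration. Both its neighbours are gaps. By Property 1, its knot accelerations differ by at most $18K^3$ from those of the natural spline with the same knots. By Lemma 3(b), the latter has a component below $-\gamma\sigma r^2/D^2$. Hence $\gamma\sigma r^2/D^2\le20K^3$. The mean of $\dot u_1$ over the block is then at most
$$\frac{2\sigma r}D\le2\sqrt{\frac{20K^3\sigma}\gamma}=\frac1{\sqrt K}.$$

Let $\Theta$ be the time spent on this block and the preceding gap. The mean of $\dot u_1$ over the gap is at least $1/(K\Theta)$. Since $\ddot u_1\ge-2$,
$$\frac1{K\Theta}\le\frac1{\sqrt K}+2\Theta,\qquad\text{whence}\qquad\Theta\ge\frac1{2\sqrt K}.$$
Summing over the $K-2$ blocks proves the claim.

**Fourth part: return to the manipulator.**

Shrink the via points by $\zeta=c_0\sigma/K$, where $c_0$ is a small rational constant that depends only on the fixed data. The shrunken points lie in $\mathcal P$. For durations up to $K\zeta$, Lemma 1 applies and bounds the difference between true and frozen torques by $\frac\sigma2\min_{k\le3}|g_k|$.

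If the instance is solvable, (11) shows that the shrunken spline is admissible, so $T^*\le18\zeta$. If it is not, every admissible spline of duration at most $K\zeta$ has $\ddot u_k\ge-2$. The third part then gives $T^*\ge\zeta\sqrt K/4$.

The two bounds have ratio $\sqrt K/72$, whereas
$$n^{1/2-\varepsilon}\le3\sqrt N\,K^{1/2-\varepsilon}\le\sqrt K/100.$$
The reduction takes polynomial time for fixed $\varepsilon$. □

### 5.2 A MATCHING RULE FOR CARTESIAN ROBOTS.

A Cartesian robot has $m\le3$ orthogonal prismatic axes. Then $\tau_k=M_k\ddot p_k+g_k$ with constant $M_k,g_k$, and $\|v\|=\|\dot p\|$, $\omega=0$. Put $A_k=(\hat\tau_k-|g_k|)/M_k>0$.

Assume that consecutive via points are distinct. For the difference $e$ of two consecutive via points, put $w(e)=\max_k|e_k|/A_k$. Assign to this pair any rational time between
$$\max\Bigl\{\sqrt{6w(e)},\ 9\|e\|/\hat v\Bigr\}\tag{12}$$
and twice this value. For the first and last pairs, assign the chosen time to both intervals adjacent to the free knot. The first term of (12) is a weighted form of the centripetal rule [11].

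**Proposition 3** *For a Cartesian robot with $\rho<1$, rule (12) gives an admissible spline of duration at most $(17\sqrt n+36)\,T^*$.*

*Proof:* Let $\bar\delta^i$ be the slopes computed with the replacements of Property 2. By (12), $|\bar\delta^i_k|\le A_kh_i/6$. So the $k$-th component of the right-hand side of the reduced system has modulus at most $A_k$. Hence $|\ddot p_k|\le A_k$, and the torque limits hold.

The knot velocities $\dot q^i$ satisfy the standard equations [3]
$$(1-\mu_i)\dot q^{i-1}+2\dot q^i+\mu_i\dot q^{i+1}=3\bigl((1-\mu_i)\delta^i+\mu_i\delta^{i+1}\bigr).$$
With $D=\max\|\delta^i\|$, the argument of Property 1 gives $\|\dot q^i\|\le3D$. On interval $i$ the velocity is a convex combination of its Bernstein coefficients $\dot q^{i-1}$, $3\delta^i-\dot q^{i-1}-\dot q^i$ and $\dot q^i$. Thus $\|\dot p\|\le9D$.

Since $h_1=h_2$, we have $\delta^1=\dot q^1/3$ and $\delta^1+\delta^2=\bar\delta^2$. The first equation then gives
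$$\delta^1=\bar\delta^2/4-\dot q^2/12,\qquad\delta^2=3\bar\delta^2/4+\dot q^2/12.$$
The other end is symmetric, and all remaining slopes equal $\bar\delta^i$. It follows that $D\le\max\|\bar\delta^i\|\le\hat v/9$. The spline is therefore admissible.

Now take any admissible motion of duration $T$ through the via points. In one of its two directions, $\ddot p_k$ is bounded by $A_k$. As the motion is at rest at both ends, $|\dot p_k|\le A_kT$. Summing over consecutive pairs,
$$\sum w(e)\le mT^2,\qquad\sum\|e\|\le\hat vT.$$
By the Cauchy–Schwarz inequality, the duration given by the rule is at most $4(\sqrt{6mn}+9)T\le(17\sqrt n+36)T$. □

Both complexity results survive if the floor $\nu$ of [7] is part of the input. In Proposition 2 take $\nu=\sigma\zeta/2$. In Proposition 3 raise each time to at least $\nu$, which preserves the proof of admissibility and adds at most $n\nu\le T^*$.

## 6. AN EXAMPLE.

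The two-link arm of [7] has lengths 1 m and 0.5 m, masses 15 kg and 7 kg, and torque limits 260 Nm and 50 Nm. Its gravity torques peak when the arm is stretched horizontally. With gravitational acceleration 9.81 m/s², the peaks are 250.155 Nm and 34.335 Nm. Hence
$$\rho=\frac{250.155}{260},\qquad\Lambda=\sqrt{\frac{529.845}{9.845}}>7.33 .$$
For suitable via points, every admissible spline of this arm takes more than 7.3 times as long as another admissible motion through them. This is a worst case, reached on short motions with strongly graded via points. It does not describe the ten-point task solved in [7].

Now add a third link. For a planar arm in a vertical plane, with point masses at the link ends,
$$g_k(p)=\sum_{j\ge k}\chi_j\cos(p_1+\dots+p_j),\qquad\chi_j>0 .$$
All three moduli peak at $p^\circ=0$. If the physical parameters are rational and 0 is interior to $\mathcal P$, Proposition 2 applies.

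It also applies to a three-axis Cartesian robot with rational parameters and no horizontal axis, since its gravity terms are nonzero constants. For such a robot, Propositions 2 and 3 show that the best polynomial-time approximation ratio has exponent exactly $1/2$, unless P = NP.

## 7. CONCLUSIONS.

The load ratio $\rho$, which gives the feasibility condition of [7], also governs the quality of spline planning. For densely sampled via points, the best spline loses exactly the factor $\sqrt{(3-\rho)/(1-\rho)}$ in the worst case. No better optimizer can recover this time.

The condition $\rho<1$ also does not make the optimum efficiently approximable. Already for three joints, no polynomial-time method can guarantee the ratio $n^{1/2-\varepsilon}$ unless P = NP.

The reduction uses three joints loaded by gravity and a margin $1-\rho$ that is exponentially small in the size of the Subset Sum instance. It makes no claim about two joints or about a fixed margin. The matching $O(\sqrt n)$ bound is proved only for Cartesian robots.
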